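# Selling Vetoes to a Unit-Demand Buyer: Optimal Mechanisms Just Above and Far Above the Uniform-Pricing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $n$ items to one unit-demand buyer whose values are independent and uniform on $[c,c+1]$. Hashimoto, Kuwahara and Nonaka (2025) showed that a common price for all items is optimal exactly when $c$ is at most a threshold $c_n^*$. We ask what the seller should offer when $c$ is larger. To our knowledge, the answer was known only for two items. We answer the question for every $n$ at both ends of the range.

For $c$ slightly above $c_n^*$, it is optimal to add $n$ nearly deterministic lotteries. For $c$ above a second, much larger bound, it is optimal to sell *vetoes*. The buyer pays for a uniformly random item, names a favourite, and pays fees to have other items replaced by that favourite if they are drawn. Vetoes may be fractional. The fees do not depend on $c$, and they solve a pricing problem for an *additive* buyer with $n-1$ goods. For $n\le6$ we show that all-or-nothing vetoes suffice, and we determine their fees. Intermediate values of $c$ remain open.

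## 1 Introduction

Exact solutions to the multi-item monopoly problem that hold for any number of items are rare, and most of them say that a deterministic menu is optimal. Hashimoto, Kuwahara and Nonaka (2025), henceforth HKN, obtained a sharp result of this kind. For a unit-demand buyer with $n$ independent $U[c,c+1]$ values, uniform pricing is optimal if and only if $c\le c_n^*$.

Their proof of necessity shows that no dual certificate exists above the threshold. It does not produce a better mechanism. The two-item solution of Pavlov (2011) suggests that lotteries should be used, but it does not indicate which ones. With two items, a lottery that always delivers is a single number. With more items, the seller must decide how to treat the buyer's second choice, her third choice, and so on.

A natural guess is that the buyer should pay to exclude some items, after which one of the remaining items is drawn uniformly. We find a different rule when $c$ is large. All the probability taken from an excluded item goes to the buyer's *favourite*, and each item she leaves alone keeps probability $1/n$. For example, with three items and $c\ge19$, the following menu is optimal for a suitable base price $p_0$.

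| Lottery (in any order) | Price |
|---|---|
| $(1/3,1/3,1/3)$ | $p_0$ |
| $(2/3,1/3,0)$ | $p_0+1/6$ |
| $(1,0,0)$ | $p_0+(3-\sqrt3)/6$ |

Under this rule, vetoing an item is worth $1/n$ times the gap between its value and the favourite's, whatever else is vetoed. The unit-demand buyer is therefore an additive buyer of vetoes. We prove that, for large $c$, the seller loses nothing by restricting herself to such menus.

### 1.1 Our results

Throughout, values are i.i.d. $U[c,c+1]$, and optimality is among all incentive-compatible and individually rational mechanisms. Full statements are in Sections 3 and 4.

**Theorem 1.** *For each $n\ge3$ and all $c$ in some interval $(c_n^*,c_n^{**})$, an optimal menu consists of the $n$ items at one price and $n$ lotteries at a lower price. Each lottery gives probability $\varepsilon$ to each of $n-1$ items and the rest to the remaining item.*

**Theorem 2.** *For each $n\ge2$ and all $c\ge C_n$, a veto menu, possibly with fractional vetoes, is optimal. Here $C_n<11^{n-1}(n-1)!/n$. If the seller must deliver an item to every type, the same veto fees are optimal for every $c\ge0$.*

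**Theorem 3.** *For $n\le6$, the vetoes in Theorem 2 can be taken to be all-or-nothing, with fees that depend only on the number of vetoes and are given by a recursion.*

For $n\ge7$ we reduce the optimality of all-or-nothing vetoes to a sufficient condition: the solvability of a finite polynomial system. We have not proved that this system is always solvable.

### 1.2 Related work

Thanassoulis (2004) showed that lotteries can raise revenue from substitutes. Pavlov (2011) solved our model for $n=2$, and Thirumulanathan, Sundaresan and Narahari (2019) extended his solution to rectangles. Theorems 1 and 2 are the $n$-item counterparts of Pavlov's two lottery regimes. Kash and Frongillo (2016) developed duality for restricted allocations and applied it to two items, including a seller who must deliver. Haghpanah and Hartline (2021) give sufficient conditions for uniform pricing for any $n$. Anderson and Celik (2020) and Balestrieri, Izmalkov and Leao (2021) study lotteries over substitutes in location models. Post and Spann (2012) describe an airline that charges for excluding destinations from a lottery.

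For an additive buyer, Daskalakis, Deckelbaum and Tzamos (2017) proved that grand bundling is optimal on $[c,c+1]^n$ when $c$ is large. Theorem 2 settles the corresponding unit-demand question.

Our fee recursion is modelled on the Straight-Jacket Auction of Giannakopoulos and Koutsoupias (2018), who proved it optimal for up to six additive $U[0,1]$ goods. Basford and Condorelli (2026) proved it optimal for any number of goods. We borrow two ideas from the latter paper. One is to spread a unit of weight along each coordinate line while preserving convexity. The other is that inequalities on the faces of a purchase region imply inequalities on its subsets. Our additive problem has correlated values, so we prove the versions that we need.

The reduction along diagonals in Lemma 1 follows Pavlov's approach and the pushed measure of HKN.

## 2 Model

There are $n\ge2$ items. Put $m=n-1$ and $N=n+1$. For a vector $y$, write $y(A)=\sum_{i\in A}y_i$, and write $|y|$ for the sum of all its coordinates. A function or set is *symmetric* if it is invariant under permutations of the coordinates.

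The buyer's values are $t=c\mathbf 1+x$, where $c\ge0$ and $x$ is uniform on $[0,1]^n$. By Rochet (1987), a mechanism can be identified with its utility function $u(x)$. This function is nonnegative and convex, with gradient in $\{a\ge0:|a|\le1\}$. Integration by parts gives

$$
\operatorname{Rev}(u)=(c+1)\sum_i\int_{x_i=1}u-c\sum_i\int_{x_i=0}u-N\int u. \tag{1}
$$

Averaging over permutations preserves feasibility and revenue, so we consider only symmetric $u$.

The buyer's *regrets* $d\in[0,1]^m$ are the gaps between her highest value and her other values. They have density $n\ell(d)$, where $\ell(d)=1-\max d$. Define the *top utility*

$$
U(d)=u(1,1-d_1,\dots,1-d_m).
$$

It is symmetric, convex and nonincreasing. Put $\psi_0=1-N\ell$.

**Lemma 1.** *Consider a symmetric menu in which every option, other than buying nothing, delivers an item with probability one. Let $U^*$ be its top utility, and set*

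$$
\psi^*=\psi_0+\big(c+N(\ell-U^*)\big)\mathbb 1\{U^*<\ell\}.
$$

*If $\int(U-U^*)\psi^*\le0$ for the top utility $U$ of every symmetric mechanism, then the menu is optimal.*

*Proof.* The types whose favourite is item 1 are $x=(1,\mathbf 1-d)-s\mathbf 1$ with $0\le s\le\ell(d)$. This parametrization has unit Jacobian, both in the cube and on its upper and lower faces. Feasibility gives $u(x)\ge(U(d)-s)_+$, with equality for the given menu. Hence (1) yields

$$
\operatorname{Rev}(u)\le n\int\Big[(c+1)U-N\int_0^{\ell}(U-s)_+\,ds-c(U-\ell)_+\Big], \tag{2}
$$

again with equality for the menu. The bracket is concave in $U$, and $\psi^*$ is a supergradient at $U^*$. ∎

## 3 The results just above $c_n^*$

HKN (Theorem 2) characterize $c_n^*\in(0,n)$ as the value of $c$ at which the best uniform price $p$ satisfies $N(c+1-p)=c+1$. Write this price as $c_n^*+L^*$. Their condition and the first-order condition for $p$ become

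$$
c_n^*=n-NL^*,\qquad nc_n^*(L^*)^m+N(L^*)^n=1. \tag{3}
$$

**Theorem 1.** *Let $n\ge3$. There is $c_n^{**}>c_n^*$ such that, for every $c\in(c_n^*,c_n^{**})$, the following menu is optimal:*

- *each item at price $c+L$;*
- *for each $i$, the lottery giving item $i$ probability $1-m\varepsilon$ and every other item probability $\varepsilon$, at price $c+L-\varepsilon T$.*

*Here $(L,T,\varepsilon)$ is a solution near $(L^*,L^*,0)$, with $\tau:=T-L>0$ and $a:=c-n+NL$, of*

$$
\begin{aligned}
aT^m-\tfrac Nn\varepsilon T^n&=\frac{m(c\tau^m-\frac Nn\tau^n)}{1-\varepsilon},\\
aT^n-2\varepsilon T^N&=\frac{m(c\tau^n-\tau^N)}{(1-\varepsilon)^2},\\
cL^m+\frac{NL^n-1}{n}&=\frac{aT^m-m(c\tau^m-\frac Nn\tau^n)}{m!}.
\end{aligned} \tag{4}
$$

*The probability $\varepsilon$ is positive and of order $c-c_n^*$.*

The proof is in Appendix 6.1. A buyer prefers a lottery to her favourite item exactly when $|d|<T$. Since $T\to L^*>0$ as $c\downarrow c_n^*$, the share of buyers who take a lottery does not vanish at the threshold. Instead, the lotteries converge to the items.

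## 4 The results for large $c$

### 4.1 Veto menus

**Definition 1.** A *veto menu* consists of a base price $p_0$ and a symmetric fee schedule $\pi$, defined on a symmetric subset of $[0,1]^m$, with $\pi(0)=0$. A participating buyer names an item $i$, chooses vetoes $v=(v_j)_{j\ne i}$, and pays $p_0+\pi(v)$. She receives each item $j\ne i$ with probability $(1-v_j)/n$, and item $i$ otherwise. The vetoes are *all-or-nothing* if $v\in\{0,1\}^m$.

By symmetry of $\pi$, it is optimal to name a true favourite. The buyer's utility from participating is then

$$
\frac{|t|}{n}-p_0+\frac{V(d)}{n},\qquad V(d)=\max_v\{v\cdot d-n\pi(v)\}.
$$

Thus $V$ is the utility of an additive buyer who has values $d$ and faces prices $n\pi$.

The *regret problem* is to maximize revenue from this additive buyer, whose density is $n\ell$. Its feasible utilities are the convex functions $V\ge0$ with $\nabla V\in[0,1]^m$. Integration by parts shows that its revenue is $n\int V\psi_0$. Taking $V=1$ and $V=|d|$ gives

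$$
n\int\psi_0=-1,\qquad \int|d|\,\psi_0=0. \tag{5}
$$

Let $R_n$ be the optimal revenue in the regret problem, and put

$$
r_n=\frac{R_n}{m},\qquad C_n=\frac{m!}{n\,r_n^m}\Big(1-\frac{Nr_n^n}{n!}\Big).
$$

**Theorem 2.** *Let $n\ge2$. The regret problem has a symmetric optimal utility $V^*$. For any such $V^*$, define*

$$
\pi(v)=\frac1n\max_d\{v\cdot d-V^*(d)\}.
$$

*(i) If $c\ge C_n$, the veto menu with fees $\pi$ and base price $c+r/n$ is optimal, where $r>0$ solves*

$$
\frac{nc\,r^m}{m!}+\frac{Nr^n}{n!}=1. \tag{6}
$$

*(ii) For every $c\ge0$, the veto menu with fees $\pi$ and base price $c$ is optimal among mechanisms that deliver an item to every type with probability one. Its revenue is $c+R_n/n$.*

To bound $C_n$, sell all $m$ goods of the regret problem as a bundle at price $0.3m$. Given $\max x$, the regrets are i.i.d. uniform on $[0,\max x]$. The bundle therefore sells with probability at least $\frac12(1-0.6^n)\ge0.32$. Hence $r_n>1/11$ and $C_n<11^m m!/n$.

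The bound $C_n$ is sufficient but not sharp. For $n=2$ it is about $3.26$, while Pavlov (2011) shows that the same menu is optimal from about $1.372$.

### 4.2 Analysis of the fees

For a bounded Borel set $D\subset\mathbb R_+^k$, define its *mass* by

$$
M(D)=\int_D\psi,\qquad \psi(y)=1-\min y.
$$

The change of variables $y=N(\mathbf 1-d)$ turns $\psi_0$ into $\psi$. For $0<b_1\le\dots\le b_k$, put $B_j=b_1+\dots+b_j$ and

$$
K_j=K(b_1,\dots,b_j)=\{y\in\mathbb R_+^j:\ y(A)\le B_j-B_{j-\#A}\text{ for all }A\}.
$$

These are the SIM-bodies of Giannakopoulos and Koutsoupias (2018).

**Proposition 1.** *Let $n\ge2$ and $0<b_1\le\dots\le b_m\le N$. Suppose that $M(K_j)\le0$ for every $j$, with equality whenever $j=m$ or $b_{j+1}<N$. Then Theorem 2 holds with all-or-nothing vetoes, where $k$ vetoes cost*

$$
\pi_k=\frac1n\Big(k-\frac{B_k}{N}\Big).
$$

To find such a list, set $\lambda_1=2$. For as long as this is possible, let $\lambda_k>\lambda_{k-1}$ solve $M(K(\lambda_1,\dots,\lambda_k))=0$. In words, the smallest coordinate of a uniform point in the body must have mean one. The sequence does not depend on $n$. It begins

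$$
2,\qquad 2\sqrt3,\qquad \lambda_3\approx4.750,\qquad \lambda_4\approx5.975.
$$

**Theorem 3.** *For $2\le n\le6$, the numbers $\lambda_1<\dots<\lambda_m$ exist, and the following list satisfies Proposition 1. If $\lambda_m\le N$, take $b=(\lambda_1,\dots,\lambda_m)$. Otherwise start from $(\lambda_1,\dots,\lambda_{m-1},N)$, raise $b_{m-1},b_{m-2},\dots$ in turn to $N$, and stop as soon as $M(K_m)=0$.*

Both results are proved in Appendix 6.3. The first fee schedules, rounded, are as follows.

| $n$ | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ |
|---|---|---|---|---|
| 2 | 0.1667 | | | |
| 3 | 0.1667 | 0.2113 | | |
| 4 | 0.1500 | 0.2268 | 0.2393 | |
| 5 | 0.1333 | 0.2179 | 0.2595 | 0.2603 |

For $n=3$, one veto is bought with probability $(12-6\sqrt3)/16$ and two with probability $(3+3\sqrt3)/16$. The expected fee is $1/8$. Thus $r_3=3/16$ and $C_3<19$, which gives the example in the introduction.

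### 4.3 Dual problem

In a general mechanism, a non-favourite item may have probability above $1/n$. This amounts to a negative quantity of a veto. The next result shows that negative quantities do not help in the regret problem. It also supplies a dual measure that we use to handle the excluded types.

Call a function on a cube *regular* if it is convex and all its coordinate difference quotients lie in $[0,1]$.

**Proposition 2.** *Let $k\ge1$ and $Q>k+1$, and let $\varphi$ be symmetric and regular on $[0,Q]^k$. There exist a symmetric regular function $W^*\ge\varphi$ and a finite measure $\nu\ge0$, concentrated on $\{W^*=\varphi\}$, such that*

$$
\int W\psi+\int W\,d\nu\le0 \tag{7}
$$

*for every bounded, Borel, symmetric, nondecreasing $W$. Equality holds for $W=W^*$.*

The proof, by repeated water-filling along coordinate lines, is in Appendix 6.2.

### 4.4 Proof of Theorem 2

**Step 1: the regret problem.** Apply Proposition 2 with $k=m$, $Q=N$ and $\varphi(y)=|y|$. With $y=N(\mathbf 1-d)$, the function $V^\circ=(W^*-|y|)/N$ is feasible in the regret problem. Constant functions give equality in (7). By (5), the dual measure therefore rescales to a probability measure $\nu$ on $\{V^\circ=0\}$ such that

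$$
n\int V\psi_0+\int V\,d\nu\le\int|d|\,d\nu \tag{8}
$$

for every continuous symmetric $V$ for which $V-|d|$ is nonincreasing. Equality holds for $V^\circ$.

Every symmetric feasible utility of the regret problem is nonnegative and is covered by (8). Hence $V^\circ$ is optimal, $\int|d|\,d\nu=R_n$, and every symmetric optimal $V^*$ vanishes $\nu$-almost everywhere. For symmetric convex $V$, Jensen's inequality gives

$$
\int V\,d\nu\ge\int V\Big(\frac{|d|}{m}\mathbf 1\Big)d\nu\ge V(r_n\mathbf 1). \tag{9}
$$

In particular, $V^*=0$ on $[0,r_n]^m$, and $\pi(0)=0$. By convex conjugacy, the fees $\pi$ induce the utility $V^*$.

**Step 2: an arbitrary mechanism.** Let $u$ be a symmetric mechanism, and put

$$
V(d)=n\big(U(d)-U(0)\big)+|d|.
$$

Then (8) and (9) apply to $V$. With $x=(1,\mathbf 1-d)$ and $\bar x=|x|/n$, we have

$$
V(d)/n=u(x)-u(\mathbf 1)+1-\bar x.
$$

Since $u(x)\ge u(\bar x\mathbf 1)\ge u(\mathbf 1)-(1-\bar x)$, it follows that $V\ge0$.

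Put $\xi(d)=n\max d-|d|$, so that $\xi(d)\ge\max d$. We claim that

$$
V(d)\le V(r_n\mathbf 1)\quad\text{whenever }\xi(d)\le r_n. \tag{10}
$$

Let $x'=(1,1-r_n,\dots,1-r_n)$ and $\eta=(mr_n-|d|)/n\ge0$. The vector $x-\eta\mathbf 1$ has the same sum as $x'$. Its coordinates are all at least $1-r_n$, because $\xi(d)\le r_n$. It is therefore a convex combination of permutations of $x'$. Hence

$$
u(x)\le u(x-\eta\mathbf 1)+\eta\le u(x')+\eta,
$$

which is (10).

**Step 3: part (i).** The condition $c\ge C_n$ says that $r\le r_n$. The menu has top utility

$$
U^*=1-\frac{r+|d|-V^*}{n}\ge0.
$$

Thus $U^*<\ell$ exactly when $\xi+V^*<r$. Since $V^*$ vanishes on $\{\xi<r\}$, we obtain

$$
\psi^*=\psi_0+e,\qquad e=\Big(c+\frac Nn(r-\xi)\Big)\mathbb 1\{\xi<r\}.
$$

The set $\{\xi<r\}$ has volume $r^m/m!$. Indeed, where $d_1$ is largest, the map $d\mapsto(d_1,d_1-d_2,\dots,d_1-d_m)$ takes it to one of $m$ congruent parts of a simplex of side $r$. Equation (6) therefore says that $ne$ is a probability density. By (5), $\int\psi^*=0$. Now (8), (10) and (9) give

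$$
n^2\int(U-U^*)\psi^*
=n\int V\psi_0-R_n+n\int Ve
\le-\int V\,d\nu+V(r_n\mathbf 1)\le0.
$$

Lemma 1 completes the proof.

**Step 4: part (ii).** If every type is served, then $u(x-s\mathbf 1)=u(x)-s$. Thus $U\ge\ell$, and (2) is an equality. Using (5), $n\int\ell=1$ and $nN\int\ell^2=2$, it becomes

$$
\operatorname{Rev}(u)=c+1-U(0)+\int V\psi_0.
$$

We have $U(0)\ge1$. Also, (8) and $V\ge0$ give $\int V\psi_0\le R_n/n$. The stated menu attains both bounds. ∎

## 5 Conclusion

For every number of items, we have identified an optimal mechanism just above the uniform-pricing threshold and far above it. Near the threshold, the seller adds a small risk of substitution and offers it at a discount. For large $c$, she sells a random item and prices vetoes as if they were additive goods.

We have not covered the interval between $c_n^{**}$ and $C_n$, and our proof does not quantify $c_n^{**}$. We also do not claim uniqueness. We conjecture that the system in Proposition 1 is solvable for every $n$, so that fractional vetoes are never needed.

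## 6 Appendix

### 6.1 Omitted proof in Section 3

Let $\Theta$ be uniform on $\{\theta\in\mathbb R_+^m:|\theta|=1\}$.

**Lemma 2.** *If $g$ is symmetric and convex, then $\mathbb E[g(\Theta)\mid\max\Theta=t]$ is nondecreasing in $t$.*

*Proof.* We use induction on $m$; the case $m=1$ is trivial. The conditional mean equals

$$
\mathbb E\big[g(t,(1-t)\Theta')\ \big|\ \max\Theta'\le t/(1-t)\big],
$$

where $\Theta'$ is uniform on the simplex with one coordinate fewer. Let $t'>t$. On the conditioning event, $(t',(1-t')\Theta')$ majorizes $(t,(1-t)\Theta')$, so it has a weakly larger value of $g$. By induction, relaxing the condition to $\max\Theta'\le t'/(1-t')$ weakly raises the mean again. ∎

*Proof of Theorem 1.*

**Step 1: the parameters.** Regard (4) as a system in $(a,\varepsilon,L)$ with parameter $\tau$, where $T=L+\tau$ and $c=a+n-NL$. By (3), the point $(0,0,L^*)$ solves it at $\tau=0$.

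At this point, the first two equations have zero derivative in $L$. Their Jacobian in $(a,\varepsilon)$ has determinant $(N/n-2)(L^*)^{2n}\ne0$. The third equation has derivative $mc_n^*(L^*)^{m-1}>0$ in $L$. The implicit function theorem gives a continuous solution with $(a,\varepsilon,L-L^*)=O(\tau^m)$. As $\tau\downarrow0$, the first two equations give

$$
a\sim\frac{2nc_n^*\tau^m}{(L^*)^m},\qquad \varepsilon\sim\frac{a}{2L^*}.
$$

The third gives

$$
mc_n^*(L-L^*)\sim-aL^*\Big(1-\frac{N}{2n\cdot m!}\Big).
$$

So $c-c_n^*=a-N(L-L^*)$ is positive and of the same order as $\varepsilon$. Small positive values of $\tau$ therefore cover an interval $(c_n^*,c_n^{**})$.

For small $\tau$ we have $\varepsilon<1/n$, and the menu has top utility

$$
U^*=1-L+\varepsilon d_0,\qquad d_0=(T-|d|)_+.
$$

Put $z=U^*-\ell=\max d+\varepsilon d_0-L$. Then

$$
\psi^*=a-N\varepsilon d_0-\chi,\qquad \chi=(c-Nz)\mathbb 1\{z\ge0\}.
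$$

Within $\{|d|\le T\}$, the set $\{z\ge0\}$ consists of the $m$ disjoint simplices

$$
(1-\varepsilon)d_0+\sum_{1\le j\le m,\ j\ne i}d_j\le\tau,\qquad i=1,\dots,m.
$$

Integrating over these simplices shows that the three equations in (4) are, respectively,

$$
\int_{|d|\le T}\psi^*=0,\qquad \int_{|d|\le T}d_0\psi^*=0,\qquad \int_{|d|>T}\psi^*=0. \tag{11}
$$

Hence $\int U^*\psi^*=0$. By Lemma 1, it suffices to show that $\int U\psi^*\le0$ for every symmetric, convex, nonincreasing $U$.

Fix a small $\eta>0$, put $\sigma_1=L^*+\eta$, and then take $\tau$ sufficiently small. These choices depend only on $n$. The function $H(\sigma)=\mathbb E\,U(\sigma\Theta)$ is convex and nonincreasing on $[0,1]$. We call the set $\{|d|=\sigma\}$ *level $\sigma$*.

**Step 2: the region $|d|\le T$.** On each level, $\chi$ is a function of $\max d$. It is zero below a cutoff and lies in $[c/2,c]$ above it. The part above the cutoff has relative measure less than $1/2$. Thus $\chi-\mathbb E\chi$ changes sign at most once, from negative to positive. By Lemma 2, $\chi$ and $U$ have nonnegative covariance on the level. Consequently,

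$$
\mathbb E[(U\psi^*)(\sigma\Theta)]\le w(\sigma)H(\sigma),\qquad w(\sigma):=\mathbb E\,\psi^*(\sigma\Theta).
$$

We next check that $\{w>0\}$ is an interval. Write $w=A-\mathbb E\chi$, where $A(\sigma)=a-N\varepsilon(T-\sigma)$. Up to $\sigma_0=T-\tau/(1-\varepsilon)$, we have $w=A$, which is increasing. On $(\sigma_0,T]$,

$$
\mathbb E\chi=\frac{mc\zeta^{m-1}-N\zeta^m}{\sigma^{m-1}},\qquad \zeta=(1-\varepsilon)(\sigma-\sigma_0)\le\tau.
$$

There $A\ge a/2>0$, and the logarithmic derivative of $A$ is $O(1)$. The logarithmic derivative of $\mathbb E\chi$ is at least $(m-1)(1-\varepsilon)/\tau-O(1)$. Thus $\mathbb E\chi/A$ is increasing, which proves the claim.

Let $h$ be the affine function that agrees with $H$ at the endpoints of $\{w>0\}$. Convexity gives $w(H-h)\le0$ on $[0,T]$. By (11), $\int_0^T wh\,\sigma^{m-1}d\sigma=0$. Hence $\int_{|d|\le T}U\psi^*\le0$.

**Step 3: the region $|d|>T$.** Here $\psi^*=a$ on $\{\max d<L\}$, and $\psi^*=N\max d-n$ elsewhere.

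We first cancel the positive mass on $\{\max d<L\}$. By monotonicity and Lemma 2, the mean of $U$ on this part of level $\sigma$ is at most $H(\min\{\sigma,\sigma_1\})$. For $\sigma\in[T,\sigma_1]$, the complementary part $\{\max d\ge L\}$ of level $\sigma$ has three properties:

- $\psi^*\le-c/2$ on it;
- the mean of $U$ on it is at least $H(\sigma)$;
- its relative measure is at least $m(\tau/T)^{m-1}$, which is much larger than $a$.

On each such level, cancel the positive mass against a uniform negative density of size at most $c/4$ on the complementary part. The positive mass on $\{\max d<L\}$ above level $\sigma_1$ is at most $a$. Cancel it against a further uniform density of size at most $c/4$ on the same complementary parts. This is possible because their total volume stays bounded away from zero as $\tau\downarrow0$. Since $H$ is nonincreasing, the cancelled masses contribute at most zero to $\int U\psi^*$.

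What remains is a symmetric signed measure of total mass zero. It has density $N\max d-n$ on $\{\max d\ge L\}$, except that some negative mass in $\{|d|\le\sigma_1\}$ is missing. Restrict it to $d_1=\max d$, and normalize its positive and negative parts to probability measures. Put $\beta=n/N>L$ and $d'=(d_2,\dots,d_m)$. Let $\Xi$ be uniform on $[0,\beta]^{m-1}$.

Under the positive part, $d_1\ge\beta$, and $d'$ is conditionally uniform on $[0,d_1]^{m-1}$. The mean of $U$ is therefore at most $\mathbb E\,U(\beta,\Xi)$.

Under the negative part, $d_1\le\beta$. The density of $d'$ is proportional to

$$
\int_L^\beta(n-Nt)\mathbb 1\{d'\in[0,t]^{m-1}\}\,dt-\rho(d'),
$$

where $0\le\rho=O(\eta)$ and $\rho$ is supported in $[0,L]^{m-1}$. Distribute the subtraction of $\rho$ proportionally over the layers $t\le\beta_1:=(L+\beta)/2$. The law of $d'$ is then a mixture of laws on cubes $[0,t]^{m-1}$. Each of these is either uniform with $t\le\beta$, or has $t\le\beta_1$ and a density whose minimum is at least $1-O(\eta)\ge\beta_1/\beta$ times its maximum.

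In either case each coordinate, given the preceding ones, has density at least $1/\beta$ throughout $[0,t]$. Sequential quantile coupling gives $d'\le\Xi$. The mean of $U$ under the negative part is therefore at least $\mathbb E\,U(\beta,\Xi)$. Hence $\int_{|d|>T}U\psi^*\le0$. ∎

### 6.2 Omitted proof in Subsection 4.3

*Proof of Proposition 2.*

**Step 1: adding a coordinate.** For a symmetric function $W$ on $[0,Q]^k$, define $\widehat W$ on $[0,Q]^{k+1}$ by deleting the smallest coordinate and applying $W$. The function $\widehat\varphi(z)=\max_i\varphi(z_{-i})$ is regular. Put

$$
\mu(F)=\sum_{i=1}^{k+1}\int_{z_i=0}F-\int F.
$$

Integrating out the smallest coordinate gives $\mu(\widehat W)=(k+1)\int W\psi$.

**Step 2: water-filling.** Fix $h>0$. For regular $F$, define $\theta_i(z_{-i})$ and $\mathcal T_iF$ by

$$
\int_0^Q\big(\theta_i(z_{-i})-F(z)\big)_+\,dz_i=h,\qquad \mathcal T_iF=\max\{F,\theta_i\}.
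$$

The level $\theta_i$ is monotone in the restriction of $F$ to the line, and it commutes with adding constants. So it inherits the bounds on difference quotients.

It is also convex. The integral above, at a level $\theta$, is the area of a planar section of the convex set $\{(z,v,\theta):F(z)\le v\le\theta\}$. By the Brunn–Minkowski inequality, the square root of this area is concave in $(z_{-i},\theta)$ wherever the section is nonempty. Hence the set where the area is at least $h$ is convex, and this set is the epigraph of $\theta_i$.

It follows that the map

$$
\mathcal TF=\max\{\mathcal T_{k+1}\cdots\mathcal T_1F-h,\ \widehat\varphi\}
$$

preserves regularity. It is also monotone and nonexpansive in the supremum norm. Its iterates starting from $\widehat\varphi$ increase.

Every iterate touches $\widehat\varphi$. Otherwise, the step producing it would change the integral by $(k+1)hQ^k-hQ^{k+1}<0$. The iterates are therefore bounded and equicontinuous, with bounds independent of $h$. They converge uniformly to a regular fixed point $F_h\ge\widehat\varphi$.

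**Step 3: the dual measure.** Put

$$
F^0=F_h,\qquad F^i=\mathcal T_iF^{i-1},\qquad w_i=\frac{F^i-F^{i-1}}{h},\qquad \rho_h=1-\sum_iw_i.
$$

Each $w_i$ is nonnegative and integrates to one along every line in direction $i$. The fixed-point equation gives $0\le\rho_h\le1$, with $\rho_h=0$ wherever $F_h>\widehat\varphi$.

Let $z^{(i)}$ be $z$ with coordinate $i$ set to zero. For every bounded Borel $F$,

$$
\mu(F)+\int F\rho_h=\sum_i\int\big(F(z^{(i)})-F(z)\big)w_i(z)\,dz. \tag{12}
$$

This is nonpositive when $F$ is nondecreasing. Where $w_i(z)>0$, we have $F^i(z)=\theta_i=F^i(z^{(i)})$. Since $F_h\le F^i\le F_h+h$, the right side of (12) for $F=F_h$ is at least $-(k+1)hQ^k$.

Let $h\to0$ along a sequence for which $F_h\to F^*$ uniformly and $\rho_h\to\rho$ weak-$*$ in $L^\infty$. Then $F^*\ge\widehat\varphi$ is regular, and

$$
\mu(F)+\int F\rho\le0\quad\text{for nondecreasing }F,\qquad \mu(F^*)=-\int\widehat\varphi\rho.
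$$

Averaging $F^*$ over permutations preserves these statements.

Set $W^*(y)=F^*(0,y)\ge\varphi(y)$. We have $\widehat{W^*}\le F^*$, with equality on the faces $z_i=0$. Hence

$$
\mu(\widehat{W^*})\ge\mu(F^*)=-\int\widehat\varphi\rho\ge-\int\widehat{W^*}\rho\ge\mu(\widehat{W^*}).
$$

All these inequalities are therefore equalities. Take $\nu$ to be the image of $\rho(z)\,dz/(k+1)$ under deletion of the smallest coordinate. ∎

### 6.3 Omitted proofs in Subsection 4.2

A *lower set* is a Borel subset of $\mathbb R_+^k$ that contains every nonnegative vector below any of its points.

We use the standard product structure of the faces of a polymatroid. For nonempty $A$ and $i=k-\#A$, the face $y(A)=B_k-B_i$ of $K_k$ is

$$
K_i\times\Pi(b_{i+1},\dots,b_k), \tag{13}
$$

where $\Pi$ denotes the convex hull of all permutations. If $i\ge1$, the smallest coordinate on this face belongs to the factor $K_i$. If $i=0$, every coordinate is at least $b_1$.

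**Lemma 3.** *Suppose that $M(K_i)\le0$ for all $1\le i\le k$. Then $M(K_k\setminus D)\le0$ for every symmetric lower set $D$.*

*Proof.* We use induction on $k$, and write $K=K_k$. The condition for $i=1$ says that $b_1\ge2$. For $E\subset\mathbb R_+^i$ and $s>1$,

$$
M(sE)=s^i\big(sM(E)-(s-1)\operatorname{vol}E\big). \tag{14}
$$

We first show that, for every symmetric lower set $D\supseteq K$ and every $t>1$,

$$
\operatorname{vol}(tK\setminus D)>0\quad\Longrightarrow\quad M(tK\setminus D)<0. \tag{15}
$$

Split $tK\setminus K$ according to the cones over the facets (13). In the cone with $i=0$, we have $\psi<0$. In a cone with $i\ge1$, fix the coordinates in $A$. The section is $sK_i$ for some $s>1$. By induction and (14), its part outside $D$ is either null or has negative mass. Fubini's theorem gives (15).

Now apply Proposition 2 with $Q>\max\{k+1,2b_k\}$ and the gauge $\varphi(y)=\inf\{s>0:y\in sK\}$. This function is regular because $b_k\ge2$. Put $D_s=\{W^*\le s\}$.

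By (7), $M(D)+\nu(D)\ge0$ for every symmetric lower set $D$ in the cube. Equality in (7) for $W^*$, the layer-cake formula and right-continuity in $s$ give $M(D_s)+\nu(D_s)=0$ for every $s$. Since $W^*=\varphi$ holds $\nu$-almost everywhere, every symmetric lower set $D\subseteq\{\varphi\le s\}$ satisfies

$$
M(D)\ge-\nu(D)\ge-\nu(D_s)=M(D_s). \tag{16}
$$

For $1<s<2$, (14) gives $M(sK)<0$. So $D_s$ is nonempty by (16), and hence $W^*(0)\le1$.

Suppose that $\sigma=\max_KW^*>1$, and that the maximum is attained at $y$. Choose $1<t<\min\{\sigma,2\}$. Convexity gives $W^*(ty)>\sigma$. The closed set $D_\sigma$ thus contains $K$ but misses a part of $tK$ of positive volume. By (15), $M(D_\sigma\cup tK)<M(D_\sigma)$, contradicting (16).

Therefore $D_1=K$. Applying (16) to $D\cap K$ proves the lemma. ∎

*Proof of Proposition 1.* Let $V^b$ be the utility induced by the fees $\pi_k$. In the coordinates $y=N(\mathbf 1-d)$, put

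$$
W^b=NV^b+|y|=\max_S\{B_{\#S}+y(S^c)\}.
$$

The sequence $B_j$ is convex. So a set $S$ of size $j$ attains the maximum exactly when neither deleting elements nor adding elements helps, that is,

$$
y_S\in K_j,\qquad y(A)\ge B_{j+\#A}-B_j\quad\text{for all }A\subseteq S^c. \tag{17}
$$

In this region, every coordinate outside $S$ is at least $b_{j+1}$.

Let $V$ be any symmetric feasible utility of the regret problem. Then $W=NV+|y|$ is nondecreasing, and $W\ge|y|$. We compare $W$ with $W^b$ on each region.

- If $S=\emptyset$, then $\psi<0$ and $W\ge|y|=W^b$.
- If $1\le j<m$ and $b_{j+1}=N$, the region is null.
- Otherwise $M(K_j)=0$. Fix $y_{S^c}$. On the section $K_j$, the function $W^b$ is constant, so $\int W^b\psi=0$. Lemma 3 and the layer-cake formula give $\int W\psi\le0$.

Hence $\int W\psi\le\int W^b\psi$, and $V^b$ is optimal in the regret problem. ∎

**Lemma 4.** *Let $k\ge2$ and $2\le b_1\le\dots\le b_k$.*

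*(i) If $j\le k$ and $M(K_i)=0$ for $1\le i<j$, then raising $b_j$ while keeping the list ordered does not increase $M(K_k)$. If $j=k$, then $M(K_k)$ decreases strictly to $-\infty$.*

*(ii) If $M(K_i)=0$ for all $1\le i<k$, and $P=k\operatorname{vol}K(b_2,\dots,b_k)$, then*

$$
k(k+1)M(K_k)=B_kP-(B_k-k)\operatorname{vol}K_k. \tag{18}
$$

*In particular, $M(K_k)>0$ if $k/b_k+k/B_k>1$.*

*Proof.* The first variation of $M(K_k)$ is the sum, over the facets, of the displacement times the integral of $\psi$ on the facet. By (13), a facet with $M(K_i)=0$ contributes nothing. Let $-\alpha$ be the integral of $\psi$ over $\Pi(b_1,\dots,b_k)$, measured by $dy_1\cdots dy_{k-1}$. Since $b_1\ge2$, we have $\alpha\ge\operatorname{vol}\Pi$.

Raising $b_j$ moves only the facets with $i<j$, so the derivative in (i) is $-\alpha$. Moreover, $\operatorname{vol}\Pi$ is positive and nondecreasing in $b_k$ once $b_k>b_1$. This proves (i).

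For (ii), put $\omega=\operatorname{vol}K_k$ and $I=\int_{K_k}\min y$, so that $M(K_k)=\omega-I$. Scaling the whole list gives

$$
k\omega-(k+1)I=-B_k\alpha.
$$

Next add $t$ to every entry. The part of the new body where $\min y\ge t$ is $K_k+t\mathbf 1$. At $t=0$ we therefore have $I'=\omega$ and $\omega'=P$, the total area of the coordinate faces. Thus $P-\omega=-k\alpha$. Eliminating $\alpha$ gives (18). The last assertion follows from $P\ge k\omega/b_k$. ∎

*Proof of Theorem 3.* Write $\Lambda_k=\lambda_1+\dots+\lambda_k$. By Lemma 4, a unique $\lambda_k>\lambda_{k-1}$ exists whenever

$$
\frac{k}{\lambda_{k-1}}+\frac{k}{\Lambda_{k-1}+\lambda_{k-1}}>1. \tag{19}
$$

This holds for $k=2$. Since $\operatorname{vol}K(2,b)=b^2-(b-2)^2/2$, equation (18) gives $\lambda_2=2\sqrt3$. Then (19) holds for $k=3$.

For the list $(2,2\sqrt3,2\sqrt3+v)$, integrating the facet areas in $v$ gives

$$
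\begin{aligned}
\operatorname{vol}K_3&=\tfrac{40}{3}+16\sqrt3+(20+8\sqrt3)v+(1+2\sqrt3)v^2+\tfrac16v^3,\\
P&=3\big(12+4\sqrt3\,v+\tfrac12v^2\big),\qquad B_3=2+4\sqrt3+v.
\end{aligned}
$$

The right side of (18) exceeds $0.6$ at $v=1.28$ and is below $-0.3$ at $v=1.29$. Thus $\lambda_3<4.76$ and $\Lambda_3>10.2$, and (19) holds for $k=4$.

To bound $\lambda_4$, apply the decomposition (17) to $(\lambda_1,\dots,\lambda_4)$ on $\mathbb R_+^4$. The region $S=\emptyset$ lies in $\{|y|\ge\Lambda_4\}$. By Lemma 3, every symmetric lower set in $\{|y|\le\Lambda_4\}$ therefore has nonnegative mass. On the other hand, for $D=\{y\in[0,6]^4:|y|\le16.5\}$, inclusion–exclusion gives

$$
M(D)=\sum_{i=0}^2(-1)^i\binom4i\left[\frac{(16.5-6i)^4}{24}-\frac{(16.5-6i)^5}{120(4-i)}\right]<-10.
$$

Hence $\Lambda_4<16.5$ and $\lambda_4<6.3$. Since $5/6.3+5/22.8>1$, condition (19) holds for $k=5$.

For $m\le5$, we have now shown that $\lambda_1<\dots<\lambda_m$ exist and that $\lambda_i<N$ for $i<m$. If $\lambda_m\le N$, this list satisfies Proposition 1.

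Otherwise, follow the path in the theorem. It starts with $M(K_m)>0$. If continued, it would end at $[0,N]^m$, which has mass $-N^m/n<0$. So it reaches $M(K_m)=0$.

While entry $j$ is being raised, $M(K_i)=0$ for $i<j$. By Lemma 4(i), the masses $M(K_i)$ with $j\le i<m$ remain nonpositive, and for these indices $b_{i+1}=N$. The list at the stopping point thus satisfies Proposition 1. ∎

## References

Anderson, S. P., & Celik, L. (2020). Opaque selling. *Information Economics and Policy*, 52, 100869.

Balestrieri, F., Izmalkov, S., & Leao, J. (2021). The market for surprises: Selling substitute goods through lotteries. *Journal of the European Economic Association*, 19(1).

Basford, J., & Condorelli, D. (2026). The optimality of the Straight-Jacket Auction. arXiv:2612.34781.

Daskalakis, C., Deckelbaum, A., & Tzamos, C. (2017). Strong duality for a multiple-good monopolist. *Econometrica*, 85(3).

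Giannakopoulos, Y., & Koutsoupias, E. (2018). Duality and optimality of auctions for uniform distributions. *SIAM Journal on Computing*, 47(1).

Haghpanah, N., & Hartline, J. (2021). When is pure bundling optimal? *Review of Economic Studies*, 88(3).

Hashimoto, K., Kuwahara, K., & Nonaka, R. (2025). Selling multiple items to a unit-demand buyer via automated mechanism design. arXiv:2502.10086.

Kash, I., & Frongillo, R. (2016). Optimal auctions with restricted allocations. arXiv:1606.01610.

Pavlov, G. (2011). Optimal mechanism for selling two goods. *The B.E. Journal of Theoretical Economics*, 11(1).

Post, D., & Spann, M. (2012). Improving airline revenues with variable opaque products: "Blind Booking" at Germanwings. *Interfaces*, 42(4).

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2).

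Thanassoulis, J. (2004). Haggling over substitutes. *Journal of Economic Theory*, 117(2).

Thirumulanathan, D., Sundaresan, R., & Narahari, Y. (2019). On optimal mechanisms in the two-item single-buyer unit-demand setting. *Journal of Mathematical Economics*, 82. arXiv:1705.01821.
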